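# The Optimal Query–Copy Tradeoff in Direct Fidelity Estimation for Generic Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two laboratories joined by a classical channel want the fidelity between their $d$-dimensional states. Alice can run a unitary that prepares her pure state, together with its inverse, and Bob holds copies of his state. Vairogs and Yan reached accuracy $\varepsilon$ and failure probability $\delta$ with $O(\ln(1/\delta)/\varepsilon^2)$ copies and $O(\sqrt d\,\ln(1/\varepsilon)\ln(1/\delta)/\varepsilon^4)$ queries. We determine the cost of this task up to absolute constants. For any number $N_B$ of copies above a constant multiple of $\ln(1/\delta)/\varepsilon^2$, the optimal number of queries is $\Theta(\varepsilon^{-1}\ln(1/\delta)\sqrt{1+d/N_B})$. With the fewest copies, the dimension-dependent term becomes $\sqrt{d\ln(1/\delta)}$, which does not involve $\varepsilon$. With more copies, the total number of queries and copies falls to order $d^{1/3}$ at fixed $\varepsilon$ and $\delta$. In our protocol Bob only makes random Clifford measurements and sends one message. The lower bound allows collective measurements and classical interaction.

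---

A trusted quantum device can be used to check the output of a distant one. Suppose Alice's device prepares $|\psi\rangle=\mathcal A|0\rangle$ on $n$ qubits, and Bob's prepares an arbitrary state $\rho$. They wish to estimate $F\equiv\langle\psi|\rho|\psi\rangle$ by local operations and classical communication (LOCC). Neither has a classical description of either state. We write $d=2^n$.

For a target with a known description, the standard tools are direct fidelity estimation [1, 2], its recent improvement for Pauli measurements [3], and classical shadow tomography (CST) [4]. When each party only holds copies, Anshu, Landau and Liu [5] showed that $\Theta(\sqrt d/\varepsilon+1/\varepsilon^2)$ copies per party are needed at constant confidence. Vairogs and Yan [6] combined CST with quantum amplitude estimation (QAE) [7] and made Bob's cost independent of $d$. Alice then needs order $\sqrt d/\varepsilon^4$ queries, up to logarithms. They asked whether this is optimal. To our knowledge, [5] and [6] are the best previous results for this task, and both have total cost of order $\sqrt d$ at fixed accuracy.

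Here we answer that question in the model of [6]. A *query* is one use of $\mathcal A$ or $\mathcal A^\dagger$, possibly controlled. Alice makes at most $N_A$ queries, Bob uses $N_B$ copies, and they share no entanglement. A protocol is *$(\varepsilon,\delta)$-accurate* if its output satisfies $\Pr(|\hat F-F|>\varepsilon)\le\delta$ for every $\mathcal A$ and $\rho$. Throughout, $L\equiv\ln(1/\delta)$.

Our main result is the tradeoff $N_A=\Theta(\varepsilon^{-1}L\sqrt{1+d/N_B})$. The table compares two points on this curve with earlier work, omitting constant factors.

| Protocol | $N_A$ | $N_B$ |
|---|---|---|
| [5], constant $\delta$ | $\sqrt d/\varepsilon+1/\varepsilon^2$ | $\sqrt d/\varepsilon+1/\varepsilon^2$ |
| [6] | $\sqrt d\,L\ln(1/\varepsilon)/\varepsilon^4$ | $L/\varepsilon^2$ |
| This work, fewest copies | $\sqrt{dL}+L/\varepsilon$ | $L/\varepsilon^2$ |
| This work, least total cost | $d^{1/3}(L/\varepsilon)^{2/3}+L/\varepsilon$ | $d^{1/3}(L/\varepsilon)^{2/3}+L/\varepsilon^2$ |

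We first recall CST and QAE, then give the protocol and the lower bound. Full proofs are in the Supplemental Material (SM).

*Classical Shadow Tomography.*— Bob applies a uniformly random Clifford unitary $\hat C$ to $\rho$ and measures in the computational basis, with outcome $\hat b$. We call $|s\rangle\equiv\hat C^\dagger|\hat b\rangle$ a *snapshot* and write $s\equiv|s\rangle\langle s|$. Its *weight* $X\equiv(d+1)|\langle s|\psi\rangle|^2$ satisfies
$$\mathbb E X=1+F,\qquad \mathbb E X^2\le6 .$$
It therefore suffices to estimate the mean weight. Higher moments of $X$ can grow very fast [8], so a plain average is unsuitable at high confidence.

*Quantum Amplitude Estimation.*— Suppose a circuit produces a flagged outcome with probability $a$. With $O(1/\sqrt a)$ uses of the circuit and its inverse, amplitude amplification draws a sample conditioned on the flag. With $O(1/(\varepsilon\sqrt a))$ uses, QAE estimates $a$ to relative error $\varepsilon$ [7]. In [6], QAE is run on each snapshot separately, where $a$ is of order $1/d$.

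We instead flag all snapshots at once, much as the collision algorithm of Brassard, Høyer and Tapp [9] searches against a whole table. If a set $S$ of snapshots obeys $\sum_{i\in S}s_i\preceq\Lambda I$, the operators $s_i/\Lambda$ can be completed to a measurement $\mathcal P_S$. On $|\psi\rangle$ it returns label $i\in S$ with probability $X_i/((d+1)\Lambda)$. We will be able to take $\Lambda=\Theta(1+N_B/d)$. The probability of getting some label is then of order $N_B/(N_B+d)$.

*Fidelity Estimation Protocol.*— The protocol has four steps. The SM fixes the constants.

**P1:** Bob sends Alice $N_B$ independent snapshots.

**P2:** By a classical computation, Alice discards a few snapshots so that the remaining set $S$ defines a valid measurement $\mathcal P_S$.

**P3:** Using amplitude amplification, Alice samples a label from $\mathcal P_S$ on $|\psi\rangle$ and deletes it from $S$. She does this $\Theta(L/\varepsilon)$ times.

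**P4:** Alice runs QAE $\Theta(L)$ times on the probability that $\mathcal P_S$ returns a label. From the median $\hat a$ she computes $\hat F=(d+1)\Lambda\hat a/N_B-1$.

Step P3 replaces the usual median of means. Splitting the snapshots into $L$ groups would shrink the flagged probability and cost up to an extra factor $\sqrt L$. In P3, each snapshot is deleted with probability proportional to its weight. This removes outliers although Alice never learns an individual weight, and it acts like the soft truncation in Catoni's mean estimator [10].

**Theorem 1.** *There is an absolute constant $C$ with the following property. For all $n\ge1$, $\varepsilon\in(0,1)$, $\delta\in(0,1/3]$ and $N_B\ge CL/\varepsilon^2$, the protocol is $(\varepsilon,\delta)$-accurate and uses*
$$N_A\le C\,\frac{L}{\varepsilon}\sqrt{1+\frac d{N_B}}$$
*queries.*

*Optimality.*— Both bounds in Theorem 1 are tight.

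**Theorem 2.** *There are absolute constants $c,\varepsilon_0>0$ such that, for all $n\ge1$, $\varepsilon\in(0,\varepsilon_0]$ and $\delta\in(0,1/3]$, every $(\varepsilon,\delta)$-accurate LOCC protocol satisfies*
$$N_B\ge c\,\frac L{\varepsilon^2},\qquad N_A\ge c\,\frac{L}{\varepsilon}\sqrt{1+\frac d{N_B}} .$$
*The protocol may use arbitrary local operations, shared randomness and any finite number of rounds.*

The proof replaces Alice's queries by copies of a state, as in sample-to-query lifting [11, 12]. An approximate replacement would lose the dependence on $\delta$. We therefore use an exact signed combination of channels, an idea due to Wada, Kato, Harada and Yamamoto [13].

The hard inputs are a Gaussian version of those in [5], with a tunable correlation $x$ between the parties. For a protocol acting on copies, a weighted acceptance probability is a polynomial in $x$ with nonnegative coefficients. This counterpart of the positivity argument in [5] limits the growth of the polynomial for complex $x$. An accurate protocol makes it tiny on an interval and large at $x=1$, which forces fast growth. Polynomial growth was used for small-error query bounds in [14, 15].

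**Corollary 3.** *In the range of Theorem 2, the least $N_A$ at $N_B=\lceil CL/\varepsilon^2\rceil$ is $\Theta(\sqrt{dL}+L/\varepsilon)$. The least value of $N_A+N_B$ is*
$$\Theta\big(d^{1/3}(L/\varepsilon)^{2/3}+L/\varepsilon^2\big).$$

*Discussion.*— With Bob's measurements unchanged, the factor $\varepsilon^{-4}\ln(1/\varepsilon)$ multiplying $\sqrt d$ in [6] can be removed, and $L$ can be replaced by $\sqrt L$. The $\sqrt d$ scaling is optimal when Bob's cost is independent of $d$. When both parties' costs count, the optimal exponent is $1/3$. Neither collective measurements nor interaction gains more than a constant factor over one-way Clifford shadows.

Our bounds count queries and copies. The measurement $\mathcal P_S$ uses no queries, but it is a larger circuit than the single Clifford unitary in each iteration of [6], and we make no claim about optimal gate counts. Theorem 2 treats $\mathcal A$ as a black box, so a known circuit structure may allow further savings.

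---

# Supplemental Material

We abbreviate $N\equiv N_B$, $Q\equiv N_A$ and $[N]\equiv\{1,\dots,N\}$. For a unit vector $|v\rangle$ we write $v\equiv|v\rangle\langle v|$. The snapshots are $s_1,\dots,s_N$, with weights $X_1,\dots,X_N$. For $S\subseteq[N]$, put $X(S)\equiv\sum_{i\in S}X_i$ and $H_S\equiv\sum_{i\in S}s_i$.

## A. Review of Classical Shadow Tomography

The following moment bounds are standard [4].

**Lemma 4.** *A snapshot satisfies $\mathbb E s=(I+\rho)/(d+1)\preceq 2I/d$, $\mathbb EX=1+F$ and $\mathbb EX^2\le6$. For traceless Hermitian $O$,*
$$\mathbb E\langle s|O|s\rangle^2\le 3\operatorname{Tr}(O^2)/d^2 .$$

*Proof.* The Clifford group is a 3-design [16]. Hence $\mathbb E\varphi(s)=d\int\operatorname{Tr}(\rho v)\varphi(v)\,dv$ for every polynomial $\varphi$ of degree at most two in the projector, where $dv$ is Haar measure. The integral $\int v^{\otimes t}dv$ is the sum of the $t!$ permutation operators divided by $d(d+1)\cdots(d+t-1)$. The case $t=2$ gives $\mathbb Es$ and $\mathbb EX$. For Hermitian $O$, the case $t=3$ gives
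$$\mathbb E\langle s|O|s\rangle^2=\frac{(\operatorname{Tr}O)^2+\operatorname{Tr}O^2+2\operatorname{Tr}O\operatorname{Tr}(\rho O)+2\operatorname{Tr}(\rho O^2)}{(d+1)(d+2)} .$$
The numerator is $2+4F\le6$ for $O=\psi$. It is at most $3\operatorname{Tr}O^2$ for traceless $O$. ∎

## B. Concentration Inequalities

**Proposition 5 (Chernoff and Hoeffding bounds).** *Let $Y$ be binomial. If $\mathbb EY\le b$, then $\Pr(Y\ge2b)\le e^{-b/3}$. If $\mathbb EY\ge b$, then $\Pr(Y\le b/2)\le e^{-b/8}$. If each of an odd number $t$ of independent estimates lies in a given interval with probability at least $q>1/2$, then their median lies outside it with probability at most $e^{-2(q-1/2)^2t}$.*

**Proposition 6 (Talagrand's control by two points [17, Theorem 3.1.1]).** *Let $A$ be an event of positive probability in a finite product probability space. Put $\operatorname{dist}_A(x)\equiv\min_{y,y'\in A}|\{i:x_i\notin\{y_i,y_i'\}\}|$. Then $\Pr(\operatorname{dist}_A\ge k)\le2^{-k}/\Pr(A)^2$.*

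The next lemma justifies step P2. Its proof adapts the barrier method of [18], as applied to random vectors in [19].

**Lemma 7.** *Let $\Lambda_0\equiv104+5N/d$ and let $k$ be a positive integer. With probability at least $1-4\cdot2^{-k}$, some $S\subseteq[N]$ with $|S|\ge N-k$ satisfies $H_S\preceq2\Lambda_0I$.*

*Proof.* We first show that the event $A\equiv\{H_{[N]}\preceq\Lambda_0I\}$ has probability at least $1/2$.

Put $u_i=104+5i/d$ and $B_0=0$. Given $B_{i-1}\prec u_{i-1}I$, let $T_i=(u_iI-B_{i-1})^{-1}$. Call step $i$ *good* if $\langle s_i|T_i|s_i\rangle\le1/2$, and *bad* otherwise. Set $B_i=B_{i-1}+s_i$ after a good step and $B_i=B_{i-1}$ after a bad one. In both cases $B_i\prec u_iI$. So $A$ holds whenever all steps are good.

Let $\Phi_i=\operatorname{Tr}(u_iI-B_i)^{-1}$. The Sherman–Morrison formula and the inequality $1/x-1/(x+\gamma)\ge\gamma/(x+\gamma)^2$, valid for $x,\gamma>0$, give respectively
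$$\Phi_i\le\operatorname{Tr}T_i+2\langle s_i|T_i^2|s_i\rangle,\qquad \operatorname{Tr}T_i\le\Phi_{i-1}-\frac5d\operatorname{Tr}T_i^2 .$$
Since $\mathbb Es_i\preceq2I/d$, it follows that
$$\mathbb E[\Phi_i\mid s_1,\dots,s_{i-1}]\le\Phi_{i-1}-\frac1d\operatorname{Tr}T_i^2 .$$
Thus $\Phi_i$ is a nonnegative supermartingale with $\Phi_0=d/104$. The maximal inequality and summation over $i$ yield
$$\Pr\big(\max_i\Phi_i>d/4\big)\le\frac4{104},\qquad\sum_i\mathbb E\operatorname{Tr}T_i^2\le\frac{d^2}{104}.$$

Suppose $\Phi_{i-1}\le d/4$, so that $\operatorname{Tr}T_i\le d/4$. A bad step then requires $\langle s_i|O|s_i\rangle>1/4$, where $O$ is the traceless part of $T_i$. By Lemma 4 and Markov's inequality, this has conditional probability at most $48\operatorname{Tr}(T_i^2)/d^2$. Hence some step is bad with probability at most $(4+48)/104=1/2$.

Now apply Proposition 6. With probability at least $1-4\cdot2^{-k}$, there are $y,y'\in A$ such that $S=\{i:s_i\in\{y_i,y_i'\}\}$ misses fewer than $k$ indices. Then $H_S\preceq\sum_iy_i+\sum_iy_i'\preceq2\Lambda_0I$. ∎

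To analyze step P3, attach to each index a *clock* $\tau_i\equiv E_i/X_i\in(0,\infty]$. The $E_i$ are standard exponential variables, independent of each other and of the snapshots.

**Lemma 8.** *Let $\varepsilon\in(0,1)$, let $k$ be a positive integer, let $N\ge8000k/\varepsilon^2$, and put $r=\lceil48k/\varepsilon\rceil$. With probability at least $1-4e^{-k}$, the following holds for every $S_0\subseteq[N]$ with $|S_0|\ge N-2k$. If $S_r$ is obtained from $S_0$ by deleting the $r$ indices with the smallest clocks, then*
$$|X(S_r)/N-(1+F)|\le\varepsilon/2 .$$

*Proof.* Put $\mu=1+F\in[1,2]$ and $\lambda=12k/(\varepsilon N)\le0.0015\,\varepsilon$. For $0<t\le1/6$, Lemma 4 gives
$$t/2\le t\mu-3t^2\le\Pr(\tau_i\le t)=\mathbb E(1-e^{-tX})\le2t .$$
By Proposition 5, except with probability $2e^{-k}$, at most $4\lambda N\le r$ clocks are $\le\lambda$, and at least $6\lambda N\ge r+2k$ clocks are $\le24\lambda$. In that case every admissible $S_0$ satisfies
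$$\{i\in S_0:\tau_i>24\lambda\}\subseteq S_r\subseteq\{i:\tau_i>\lambda\}.\tag{1}$$

For the upper bound, use $\Pr(\tau_i>\lambda\mid X_i)=e^{-\lambda X_i}$ to compute
$$\mathbb E\,e^{\lambda X_i\mathbf 1[\tau_i>\lambda]}=1+\mathbb E(1-e^{-\lambda X})\le e^{\lambda\mu}.$$
By independence and Markov's inequality, $\sum_iX_i\mathbf 1[\tau_i>\lambda]\le N\mu+k/\lambda$ except with probability $e^{-k}$.

For the lower bound, let $Y_i=\min(X_i,1/\lambda)\,\mathbf 1[\tau_i>24\lambda]$. Then
$$\mu-\mathbb EY_i\le\mathbb E(X-1/\lambda)_++\mathbb E\big[X(1-e^{-24\lambda X})\big]\le25\lambda\,\mathbb EX^2\le150\lambda .$$
From $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we get $\mathbb Ee^{-\lambda Y_i}\le e^{-\lambda(\mu-153\lambda)}$. Hence $\sum_iY_i\ge N(\mu-153\lambda)-k/\lambda$ except with probability $e^{-k}$. The indices outside $S_0$ contribute at most $2k/\lambda$ to this sum.

Combining both bounds with (1) gives
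$$|X(S_r)/N-\mu|\le153\lambda+\frac{3k}{\lambda N}\le\frac\varepsilon4+\frac\varepsilon4 .\qquad∎$$

## C. Review of Quantum Amplitude Estimation

Let a unitary $U$ prepare $|\Psi\rangle=U|0\rangle$. Let $\Pi$ be a known projector, and put $a=\langle\Psi|\Pi|\Psi\rangle$.

**Proposition 9.**

1. *([7] and [20, Lemma 2].) Apply $j$ rounds of amplitude amplification, with $j$ uniform in $\{0,\dots,M-1\}$, and measure $\Pi$. On success the state is proportional to $\Pi|\Psi\rangle$. If $2M\sqrt{a(1-a)}\ge1$, success has probability at least $1/4$.*
2. *([7, Theorem 12].) With probability at least $8/\pi^2$, QAE with $M$ iterations returns $\hat a$ such that $|\hat a-a|\le2\pi\sqrt{a(1-a)}/M+\pi^2/M^2$.*

*Each procedure makes at most $2M$ calls to $U$ or $U^\dagger$.*

## D. Fidelity Estimation Protocol

Put $k=\lceil\log_2(10/\delta)\rceil$ and assume $N\ge8000k/\varepsilon^2$. Define
$$r=\lceil48k/\varepsilon\rceil,\qquad\Lambda=8\Lambda_0,\qquad\kappa=\frac{(d+1)\Lambda}N .$$
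Since $d\ge2$, we have $40\le\kappa\le1248(1+d/N)$.

When $H_S\preceq\Lambda I/2$, the map
$$|\varphi\rangle\mapsto\Lambda^{-1/2}\sum_{i\in S}|i\rangle\otimes s_i|\varphi\rangle+|\bot\rangle\otimes(I-H_S/\Lambda)^{1/2}|\varphi\rangle$$
is an isometry known to Alice. Let $U_S$ be $\mathcal A$ followed by a unitary extension of this isometry. Each use of $U_S$ or $U_S^\dagger$ costs one query.

Let $\Pi$ project onto labels other than $\bot$. The flagged probability is
$$a(S)=\frac{X(S)}{\kappa N}\le\frac12 .\tag{2}$$
Conditioned on the flag, the label equals $i\in S$ with probability $X_i/X(S)$.

**Protocol 10.**

1. Bob sends $N$ independent snapshots.
2. Alice solves the semidefinite program that minimizes $\sum_i(1-w_i)$ subject to $w\in[0,1]^N$ and $\sum_iw_is_i\preceq2\Lambda_0I$. She sets $S=S_0\equiv\{i:w_i\ge1/2\}$.
3. Alice repeats the trial of Proposition 9(1) with $U=U_S$ and $M=\lceil\sqrt\kappa\rceil$. After each success she measures the label and deletes it from $S$. She stops after $r$ successes or $8r$ trials, whichever comes first.
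4. Alice runs QAE on $U_S$ independently $6k+1$ times, with $M$ the least power of two that is at least $22\sqrt\kappa/\varepsilon$. She outputs $\hat F=\kappa\hat a-1$, where $\hat a$ is the median estimate.

Step 2 always gives $H_{S_0}\preceq4\Lambda_0I=\Lambda I/2$. So $U_S$ is defined for every set that occurs.

**Proposition 11 (Performance guarantee).** *Protocol 10 is $(\varepsilon,\delta)$-accurate and always makes $O(k\sqrt\kappa/\varepsilon)$ queries.*

Theorem 1 follows, because $k=O(L)$ for $\delta\le1/3$.

*Proof.* Step 3 makes at most $16r\lceil\sqrt\kappa\rceil$ queries, and step 4 makes at most $88(6k+1)\sqrt\kappa/\varepsilon$. This gives the query bound.

By Lemma 7, except with probability $4\cdot2^{-k}$, the program in step 2 has value at most $k$. Each discarded index contributes more than $1/2$ to that value, so $|S_0|\ge N-2k$.

Given the snapshots, the clocks are independent exponential variables with rates $X_i$. The smallest clock in $S$ belongs to $i$ with probability $X_i/X(S)$. By memorylessness, this remains true after conditioning on earlier deletions of smallest clocks. We may therefore generate step 3 as follows without changing its law. Draw the clocks first. Decide each trial with a fresh coin, whose bias is determined by $a(S)$. On success, delete the index in $S$ with the smallest clock.

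Fix snapshots and clocks for which the conclusions of Lemmas 7 and 8 hold. Every set $S$ met in step 3 contains $S_r$, so $X(S)\ge N/2$. By (2), $1/(2\kappa)\le a(S)\le1/2$, and hence $2\sqrt{a(S)(1-a(S))}\ge\kappa^{-1/2}$. Each trial thus succeeds with conditional probability at least $1/4$. By comparison with a binomial variable and Proposition 5, step 3 reaches $S_r$ except with probability $e^{-r/4}\le e^{-k}$.

Write $a=a(S_r)$. Lemma 8 gives $|\kappa a-1-F|\le\varepsilon/2$, and in particular $\kappa a\le5/2$. With probability at least $8/\pi^2$, a single QAE output $\hat a'$ satisfies
$$\kappa|\hat a'-a|\le\frac{2\pi\sqrt{5\kappa/2}}M+\frac{\pi^2\kappa}{M^2}\le0.46\,\varepsilon+0.03\,\varepsilon^2\le\frac\varepsilon2 .$$
Since $2(8/\pi^2-1/2)^2>1/6$, the median satisfies the same bound except with probability $e^{-k}$. Then $|\hat F-F|\le\varepsilon$.

The failure probabilities add up to at most $4\cdot2^{-k}+6e^{-k}\le\delta$. ∎

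## E. Tools for the Lower Bound

The first tool is a case of the classical two-constants theorem.

**Lemma 12.** *There is an absolute constant $\omega\in(0,1)$ with the following property. If $f$ is entire, $|f|\le\beta$ on $|z|\le2$, and $|f|\le\alpha\beta$ on $[0,1/25]$, where $\alpha,\beta>0$, then $|f(1)|\le\alpha^\omega\beta$.*

*Proof.* On $\{|z|<2\}\setminus[0,1/25]$, let $u$ be the harmonic function with boundary values $1$ on the slit and $0$ on the circle. Put $\omega=u(1)\in(0,1)$. The function $\ln|f/\beta|-u\ln\alpha$ is subharmonic and nonpositive on the boundary. It is therefore nonpositive at $z=1$. ∎

The second tool simulates a reflection exactly. Signed simulations with this overhead were established in [13]. We derive a convenient explicit form from the approximate reflection of Ji, Liu and Song [21].

Given a pure state $v$, let $\mathcal E_m$ be the channel that appends $v^{\otimes m}$, applies $I-2\Pi_{\rm sym}$ to all $m+1$ registers, and discards the appended registers. Here $\Pi_{\rm sym}$ projects onto the symmetric subspace. The channel depends on $v$ only through the $m$ copies.

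**Lemma 13.** *Let $\mathcal R$ be conjugation by $I-2v$. For every $m\ge2$,*
$$\mathcal R=\frac{(m+1)^2}{m(m-1)}\,\mathcal E_m-\frac4{m-1}\,\mathcal E_1+\frac1m\,\mathcal E_0 .$$
*The absolute values of the coefficients sum to $1+8/(m-1)$.*

*Proof.* For $\ell\ge0$, put $\beta_\ell=(\ell-1)/(\ell+1)$. The operator $I-2\Pi_{\rm sym}$ negates $|v\rangle^{\otimes(\ell+1)}$. For $|y\rangle\perp|v\rangle$, it maps $|y\rangle|v\rangle^{\otimes\ell}$ to
$$\beta_\ell|y\rangle|v\rangle^{\otimes\ell}-\frac2{\ell+1}|v\rangle\sum_{i=1}^{\ell}|v\rangle^{\otimes(i-1)}|y\rangle|v\rangle^{\otimes(\ell-i)} .$$
Taking the partial trace shows that $\mathcal E_\ell=\mathcal R_{\beta_\ell}$, where, with $v^\perp=I-v$,
$$\mathcal R_\beta(Y)\equiv(\beta v^\perp-v)Y(\beta v^\perp-v)+(1-\beta^2)\operatorname{Tr}(v^\perp Y)\,v .$$
This expression is quadratic in $\beta$, and $\mathcal R_1=\mathcal R$. Lagrange interpolation at the nodes $\beta_m$, $\beta_1=0$ and $\beta_0=-1$ gives the formula. The coefficients sum to one, and only the middle one is negative. ∎

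The third tool concerns protocols that act on copies. Put $D=d-1$ and identify the orthogonal complement of $|0\rangle$ with $\mathbb C^D$. For $g\in\mathbb C^D$, let
$$|v_g\rangle\equiv\frac{|0\rangle+g}{\sqrt{1+\|g\|^2}} .$$
Fix $\eta>0$. Let $g,g'$ have independent, circularly symmetric complex Gaussian entries of variance $\eta/D$. Let $\theta$ be an independent uniform phase. For $x\in[0,1]$, set
$$h=\sqrt x\,e^{i\theta}g+\sqrt{1-x}\,g' ,$$
and write $\mathbb E_x$ for the resulting expectation. Given an integer $K\ge0$, define
$$W\equiv(1+\|g\|^2)^K(1+\|h\|^2)^N,\qquad Z(x)\equiv\mathbb E_xW .$$

**Lemma 14.** *Let $K,N\le D$, and let $p(g,h)$ be the acceptance probability of an LOCC protocol on $v_g^{\otimes K}\otimes v_h^{\otimes N}$. Then $G(x)\equiv\mathbb E_x[Wp]$ is a polynomial with nonnegative coefficients, and*
$$|G(z)|\le Z(|z|)\le Z(0)\exp\big(4\eta^2KN|z|/D\big)\qquad\text{for all }z\in\mathbb C .$$

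*Proof.* Let $a$ be a polynomial in $g,\bar g$. Define a matrix indexed by $\alpha,\beta\in[D]^j$ by
$$\Gamma_j(a)_{\alpha\beta}=\mathbb E[\partial_\alpha\bar\partial_\beta a],$$
where $\partial_\alpha$ and $\bar\partial_\beta$ are $j$-fold derivatives in $g$ and $\bar g$. Define $\Gamma_j(b)$ in the same way for a polynomial $b$ in $h,\bar h$.

For fixed $\theta$, expand the expectation of $a(g)b(h)$ by Wick's theorem. Group the pairings by the number $j$ of $g$–$\bar h$ pairs and the number $l$ of $\bar g$–$h$ pairs. With $\zeta=\sqrt x\,e^{i\theta}\eta/D$, such a group contributes
$$\frac{\bar\zeta^{\,j}\zeta^{\,l}}{j!\,l!}\sum_{\alpha\in[D]^j,\ \beta\in[D]^l}\mathbb E[\partial_\alpha\bar\partial_\beta a]\;\mathbb E[\partial_\beta\bar\partial_\alpha b].$$
Averaging over $\theta$ keeps only the terms with $j=l$. Therefore
$$\mathbb E_x[a(g)b(h)]=\sum_{j\ge0}\frac{(\eta/D)^{2j}}{(j!)^2}\operatorname{Tr}[\Gamma_j(a)\Gamma_j(b)]\,x^j .\tag{3}$$

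If $a=|f|^2$ for a holomorphic polynomial $f$, then $\Gamma_j(a)_{\alpha\beta}=\mathbb E[\partial_\alpha f\,\overline{\partial_\beta f}]$. This is a Gram matrix, so it is positive semidefinite.

The accepting operator of an LOCC protocol is separable, hence a finite sum of products of positive rank-one operators. The factor $W$ cancels the normalizations of $v_g$ and $v_h$. So $Wp$ is a sum of terms $|f_1(g)|^2|f_2(h)|^2$ with $f_1,f_2$ holomorphic polynomials. By (3), $G$ has nonnegative coefficients. The rejecting operator is also separable, so the same is true of $Z-G$. This proves $|G(z)|\le Z(|z|)$.

To bound $Z$, take $a=(1+\|g\|^2)^K$ and $b=(1+\|h\|^2)^N$ in (3). The matrices $\Gamma_j(a)$ and $\Gamma_j(b)$ are supported on the symmetric subspace and commute with $U^{\otimes j}$ for every unitary $U$ on $\mathbb C^D$. By Schur's lemma they are multiples of the symmetric projector, whose rank is $\binom{D+j-1}j\ge D^j/j!$. Hence
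$$\operatorname{Tr}[\Gamma_j(a)\Gamma_j(b)]\le\frac{j!}{D^j}\operatorname{Tr}\Gamma_j(a)\,\operatorname{Tr}\Gamma_j(b).$$

Let $\Delta=\sum_{i=1}^D\partial_i\bar\partial_i$ and $t=\|g\|^2$. Then $\Delta t^l=(D+l-1)\,l\,t^{l-1}$, and $D+l-1\le2D$ for $l\le K$. Comparing coefficients gives
$$\Delta^ja\le(2D)^j\frac{d^j}{dt^j}(1+t)^K\le(2DK)^j a .$$
So $\operatorname{Tr}\Gamma_j(a)=\mathbb E\Delta^ja\le(2DK)^j\,\mathbb Ea$, and likewise $\operatorname{Tr}\Gamma_j(b)\le(2DN)^j\,\mathbb Eb$. Since $Z(0)=\mathbb Ea\,\mathbb Eb$, the coefficient of $x^j$ in $Z$ is at most $Z(0)(4\eta^2KN/D)^j/j!$. Summing over $j$ completes the proof. ∎

## F. Optimality of the Protocol

*Proof of Theorem 2.* Choose $\delta_0\le1/16$ with $\omega\ln(1/\delta_0)\ge2\ln8$. We may assume $\delta\le\delta_0$. Indeed, for $\delta\in(\delta_0,1/3]$, the median of a constant number of repetitions is $(\varepsilon,\delta_0)$-accurate, and this changes only $c$. The constant $\varepsilon_0\le1/100$ is taken small enough for the estimates below.

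By counting queries and adding dummy ones, we may assume that every branch of the protocol makes exactly $Q$ queries. The probability of any output event is then multilinear in the $Q$ channels placed in the query slots.

**Step 1: copies.** Take $\mathcal A=I$ and $\rho_\pm=(\tfrac12\pm2\varepsilon)|0\rangle\langle0|+(\tfrac12\mp2\varepsilon)|1\rangle\langle1|$. Comparing $\hat F$ with $1/2$ gives a test between two $N$-fold Bernoulli distributions $P_\pm$, with each error at most $\delta$. By Cauchy–Schwarz,
$$2\delta\ge\sum\min(P_+,P_-)\ge\tfrac12\Big(\sum\sqrt{P_+P_-}\Big)^2=\tfrac12(1-16\varepsilon^2)^N\ge\tfrac12e^{-32\varepsilon^2N}.$$
Since $\delta\le1/16$, this yields
$$N\ge\frac L{64\varepsilon^2}.\tag{4}$$

**Step 2: queries when $N\ge d$.** Take $\rho=|0\rangle\langle0|$, and let $\mathcal A$ rotate the plane of $|0\rangle,|1\rangle$ by the angle $\pi/4+\phi$. Then $F=(1-\sin2\phi)/2$.

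The probability $q(\phi)$ that $\hat F<1/2-2\varepsilon$ is a real trigonometric polynomial of degree at most $2Q$, bounded by one on the real line. The maximum principle, applied to $e^{2iQ\phi}q(\phi)$ as a polynomial in $e^{i\phi}$, gives $|q(\phi)|\le e^{2Q|\operatorname{Im}\phi|}$ in the upper half-plane. Conjugation gives the same bound in the lower one.

Let $f(z)=q(25\varepsilon z)$. Then $|f|\le e^{100Q\varepsilon}$ on $|z|\le2$. Accuracy gives $0\le f\le\delta$ on $[0,1/25]$ and $f(1)\ge1/2$. By Lemma 12, $1/2\le\delta^\omega e^{100Q\varepsilon}$, so $Q\ge\omega L/(200\varepsilon)$. This proves the theorem when $N\ge d$.

**Step 3: replacing queries by copies.** Now assume $N\le D$. Put
$$\eta=10\varepsilon,\qquad y=\frac1\eta\sqrt{\frac DN}\ge10,\qquad m=\lceil y\rceil,\qquad K=mQ .$$
Since $1+d/N\le3D/N$, it suffices to prove $Q=\Omega(yL)$. If $K>D$, then (4) gives $Q>D/(2y)=y\eta^2N/2\ge yL/2$. So assume $K\le D$.

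Give Alice $\mathcal A=I-2v_g$ and Bob $\rho=v_h$. Then
$$|\psi\rangle=-\frac{(1-\|g\|^2)|0\rangle+2g}{1+\|g\|^2},\qquad F=\frac{\big|1-\|g\|^2+2\langle g|h\rangle\big|^2}{(1+\|g\|^2)^2(1+\|h\|^2)} .\tag{5}$$
Let $p(g,h)$ be the probability that $\hat F>1-4\eta$, and now define $f(x)=\mathbb E_x[Wp]/Z(0)$.

Here $\mathcal A=\mathcal A^\dagger$, and controlled-$\mathcal A$ is the reflection about $|1\rangle\otimes|v_g\rangle$. Every query can be implemented by this one reflection. Expanding each query by Lemma 13 gives
$$p=\sum_Jw_Jp_J,\qquad\sum_J|w_J|\le e^{8Q/(m-1)} .$$
The real coefficients $w_J$ do not depend on $g,h$. Each $p_J$ is the acceptance probability of a fixed LOCC protocol on $v_g^{\otimes K}\otimes v_h^{\otimes N}$, because the substituted channels act only on Alice's side. By Lemma 14, $f$ is a polynomial and
$$|f(z)|\le e^B\ \text{ for }|z|\le2,\qquad B\equiv\frac{8Q}{m-1}+\frac{8\eta^2KN}D\le\frac{32Q}y .\tag{6}$$
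The same lemma gives $1\le Z(0)\le Z(x)\le e^BZ(0)$ for $x\in[0,1]$.

**Step 4: typical inputs.** Let $\mathcal T$ be the event that $\|g\|^2/\eta$, $\|h\|^2/\eta$ and $\langle g|h\rangle/\eta$ lie within $1/100$ of $1$, $1$ and $\sqrt x\,e^{i\theta}$, respectively. Given $\theta$, each quantity is an average of $D$ independent products of two standard complex Gaussians, and the stated value is its mean. These products are uniformly subexponential. Bernstein's inequality therefore gives $\Pr(\mathcal T^c)\le8e^{-c_1D}$ for an absolute $c_1>0$, uniformly in $x$ and $\eta$.

Since $K,N\le D$, Cauchy–Schwarz gives
$$\mathbb E_xW^2\le\mathbb Ee^{4D\|g\|^2}=(1-4\eta)^{-D}\le e^{8\eta D}.$$
Also $D\ge N\ge L/(64\varepsilon^2)$ by (4). For $\varepsilon_0$ small enough, a second use of Cauchy–Schwarz yields
$$\mathbb E_x[W\mathbf 1_{\mathcal T^c}]\le3e^{4\eta D-c_1D/2}\le3e^{-c_1D/4}\le\delta .\tag{7}$$

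On $\mathcal T$, equation (5) expands as $F=1-4\|g\|^2-\|h\|^2+4\operatorname{Re}\langle g|h\rangle+O(\eta^2)$, with an absolute implied constant. So on $\mathcal T$, and for $\varepsilon_0$ small enough, any estimate within $\varepsilon$ of $F$ satisfies
$$\big|\hat F-(1-5\eta+4\eta\sqrt x\cos\theta)\big|\le\varepsilon+0.09\,\eta+O(\eta^2)\le\eta/5 .\tag{8}$$

**Step 5: growth.** For $x\le1/25$, inequality (8) forces $\hat F\le1-4\eta$. Hence $p\le\delta$ on $\mathcal T$. Together with (7), this gives
$$0\le f(x)\le\frac{\delta Z(x)+\delta}{Z(0)}\le2\delta e^B\qquad\text{for }x\in[0,1/25].$$

For $x=1$ we have $h=e^{i\theta}g$. Then $W$ and $\mathcal T$ depend only on $\|g\|$, which is independent of $\theta$. With probability $1/3$ we have $\cos\theta\ge1/2$. In that case (8) forces $\hat F>1-4\eta$, so $p\ge1-\delta$ on $\mathcal T$. Therefore
$$f(1)\ge\frac{1-\delta}3\cdot\frac{Z(1)-\delta}{Z(0)}\ge\frac{(1-\delta)^2}3\ge\frac14 .$$

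Lemma 12 now gives $1/4\le(2\delta)^\omega e^B$. Hence $B\ge\omega L-\ln8\ge\omega L/2$. By (6), $Q\ge\omega yL/64$, as required. ∎

*Proof of Corollary 3.* The first claim follows by substituting $N_B=\lceil CL/\varepsilon^2\rceil$ into Theorems 1 and 2. For the upper bound in the second claim, apply Theorem 1 with $N_B=\lceil d^{1/3}(L/\varepsilon)^{2/3}+CL/\varepsilon^2\rceil$. For the lower bound, Theorem 2 gives $N_B\ge cL/\varepsilon^2$ and $(N_A+N_B)^3\ge N_A^2N_B\ge c^2dL^2/\varepsilon^2$. ∎
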